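\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,dsfont}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathds{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Communication-Free Maximally Stabilizing Control of Dynamical Flow Networks with Time-Varying Inflows and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dynamical flow networks whose exogenous inflows, link capacities, and routing change over time. When these data are constant, Generalized Proportional Allocation is known to be maximally stabilizing using local feedback only. We prove that a local policy can also match the best clairvoyant centralized control when they vary. Each node observes its own queues and capacities, exchanges no messages, and is told nothing about the topology, the routing, or the inflows. We assume that every subset of a signal phase is a phase, and that inflows and capacities are bounded but otherwise arbitrary. Suppose that some control keeps all queues below $\sigma$ after every inflow is increased by $\eps>0$. Then our policy, started from queues below $\sigma$, keeps them below a bound that is quasi-polynomial in $\sigma$, provided that the routing is constant or varies slowly enough on average. We show that every local policy needs a restriction of this kind on the routing. The policy is deterministic, needs no tuning, and tolerates travel times on the links. It replaces each queue length by a hyperbolically discounted queue length, which makes Hilbert's inequality available in place of a Lyapunov function. The bound is exponential in a power of the network size and of $1/\eps$, so the result shows what local control can achieve and is not a practical design.
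\end{abstract}

\section{Introduction}

Traffic, data, and production networks are operated by many local schedulers, under conditions that none of them can predict. A basic question is how much throughput is lost if these schedulers do not communicate. For constant conditions, none is lost. Nilsson and Como \cite{NC} proved that Generalized Proportional Allocation (GPA), in which a node looks only at its own queues, stabilizes a dynamical flow network whenever the demand lies in the interior of the stability region. This property is often read as robustness to changes in demand, capacity, and routing \cite{NC,SSD}. However, while the necessary condition for stability in \cite{NC} allows time-varying inflows, the matching sufficient condition requires all data to be constant. The difference is real: Example~\ref{ex:gpa} below gives inflows and capacities that are strictly feasible at every instant and that destabilize GPA.

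In this paper, inflows and capacities are arbitrary bounded functions of time. We compare a local policy with the strongest possible competitor, a centralized control that knows the whole network and the whole future.

The main contribution is a local policy, called Hyperbolically Discounted Allocation (HDA), that keeps the queues bounded whenever this competitor can do so with an arbitrarily small margin (Theorem~\ref{theo:main}). The routing may also change, infinitely often and by large amounts, provided that its average rate of variation is small. Proposition~\ref{prop:routing} shows that no local policy can dispense with such a condition. The same policy serves all networks and needs no synchronized clocks. It asks for three things that GPA does not: a node has memory, it measures the current capacities of its incoming links, and it can hold any one of them on red.

Stability under arbitrary inputs is known when nodes have more information. BackPressure and MaxPressure \cite{TE,Varaiya} use downstream queue lengths, and either choose the routes or know them. With such information, max-weight policies remain stable under adversarial traffic and channels \cite{AJS,Neely}. The universally stable protocols of adversarial queueing theory \cite{AAFLLK} read the age or the path of each packet. The closest result to ours is that of Andrews and Zhang \cite{AZ}, who allow adversarial arrivals and link rates and give a distributed stable scheduler. Their algorithms favor packets that are near their source, and so rely on information carried by the traffic. In a flow network the traffic is anonymous.

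Without such information, the maximal stability results known to us assume constant mean rates. This is so for proportional fairness \cite{Bramson,Massoulie,Walton}, whose entropy Lyapunov function depends on those rates, and for schedulers that estimate rates or allocations online \cite{JJS,PWZ}, which moreover use some path information or loop-free routes. For time-varying inflows, Nilsson and Coogan \cite{NCo} give a sufficient condition for bounded queues and show that it is nearly tight for a single node. Maximizing the weight of the local queues does not solve the problem, since this can be unstable even with constant data \cite{BDW}. To our knowledge, Theorem~\ref{theo:main} is the first maximal stability result for arbitrary inflows and capacities in which nodes use neither messages, nor packet information, nor the routing.

Several ingredients have precedents. Weighting a queue by the reciprocal of its flow appears in \cite[Theorem~2]{BDW}, where the flows are constant and known. Filtering a signal so as to obtain a passivity inequality is the idea of multiplier theory \cite{ZF}. Moving through a sequence of controllers until one succeeds is classical in adaptive control \cite{FB}. The new points are the use of the kernel $1/(1+t)$, whose phase can be controlled by Hilbert's inequality \cite{HLP}, a gate that makes locally measured weights valid for the whole network, and a rule by which nodes agree on their parameters without communicating.

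Section~\ref{sec:model} sets up the model. Section~\ref{sec:limits} defines the benchmark and gives two negative results. Section~\ref{sec:hda} introduces the policy and proves the main theorem, using four lemmas that are proved in the Appendix.

\subsection{Notation}
Vector inequalities are entrywise, $\1$ is the all-ones vector, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm. We write $[a]_\pm=\max\{\pm a,0\}$, and $*$ denotes convolution. A real matrix $H$, symmetric or not, is called \emph{accretive} if $w^\top Hw\ge0$ for all real $w$. The total variation of a matrix function $R$ on an interval $\mc T$, measured in the largest-entry norm, is $\Var_{\mc T}R$. Relations involving derivatives or flows hold almost everywhere.

\section{Dynamical flow network model}\label{sec:model}

We use the model of \cite{NC} with time-dependent data. The topology is a directed multigraph with node set $\mc V$ and a set $\mc E$ of $n$ links, called \emph{cells}. Let $\mc E_k$ be the set of the $n_k$ cells entering node $k$; nodes with $n_k=0$ play no role. A superscript $(k)$ restricts a vector to $\mc E_k$. Cell $i$ has traffic volume $x_i(t)$, outflow $z_i(t)$, total inflow $y_i(t)$, exogenous inflow $\lambda_i(t)\ge0$, and capacity $c_i(t)\ge0$.

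A \emph{phase} at node $k$ is a subset of $\mc E_k$ whose cells may be served together. Let $P^{(k)}$ be the cell--phase incidence matrix. By dividing its time among its phases, node $k$ can produce the outflows in
\[
\mc Z_k(t)=\big\{\diag(c^{(k)}(t))P^{(k)}u \mid u\ge0,\ \1^\top u\le1\big\}\,.
\]
We write $\mc Z(t)=\prod_k\mc Z_k(t)$. The following is assumed throughout.

\begin{assumption}\label{ass}
Every cell belongs to a phase, and every nonempty subset of a phase is a phase.
\end{assumption}

Adding subsets of phases creates no conflicts and does not change the stability region of \cite{NC}. Under Assumption~\ref{ass}, the compact convex set $\mc Z_k(t)$ contains $c^{(k)}(t)/n_k$, and with any vector it contains all smaller nonnegative vectors. We can therefore regard $z$ itself as the control.

A fraction $R_{ij}(t)\ge0$ of the outflow of cell $i$ goes to cell $j$, where $R(t)\1\le\1$ and $R_{ij}=0$ unless $j$ leaves the node that $i$ enters. Each $R(t)$ is \emph{out-connected}, that is, its spectral radius is less than one. Hence
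\[
G(t)=(I-R(t)^\top)^{-1}=I+R(t)^\top+(R(t)^\top)^2+\cdots
\]
is nonnegative. The data $\lambda,c,R$ are measurable, and the dynamics are
\begin{equation}\label{eq:dyn}
\begin{gathered}
\dot x=y-z\,,\qquad y=\lambda+R^\top z+\dot d\,,\\
x\ge0\,,\qquad y\ge0\,,\qquad z(t)\in\mc Z(t)\,.
\end{gathered}
\end{equation}
Here $d$ is a Lipschitz disturbance, which vanishes in \cite{NC} and may depend on the trajectory. For instance, if traffic takes time $\tau_{ij}$ to pass from cell $i$ to cell $j$, then $-d_j(t)=\sum_i\int_{t-\tau_{ij}}^tR_{ij}z_i\de\tau$ is the volume in transit to $j$. A solution is \emph{stable} if $x$ is bounded.

\begin{definition}
A control policy is \emph{local} if $z^{(k)}(t)$ is determined by the phases of node $k$ and by the histories of $x^{(k)}$ and $c^{(k)}$ up to time $t$.
\end{definition}

A local policy may use the past of $y^{(k)}$, because $y=\dot x+z$.

\section{Fundamental limitations}\label{sec:limits}

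No policy can succeed unless some control, chosen with full knowledge of the future, keeps the volumes bounded. We add a margin to this necessary condition.

\begin{definition}
Let $0<\eps\le1$. The data $(\lambda,c,R)$ are \emph{$(\eps,\sigma)$-feasible} on a time interval if there are a measurable $z^*(t)\in\mc Z(t)$ and an absolutely continuous $x^*$ such that, on that interval,
\begin{equation}\label{eq:bench}
\dot x^*=\lambda+\eps\1-(I-R^\top)z^*\,,\qquad 0\le x^*\le\sigma\1\,.
\end{equation}
\end{definition}

This holds with $x^*=0$ if $G(\lambda+\eps\1)\in\mc Z$ at every instant. For constant data on $[0,\infty)$ the converse is true as well \cite[Proposition~1]{NC}, so we recover the usual stability region. In general, feasibility also allows bursts of demand and temporary closures of links.

The first limitation concerns GPA. A similar failure of proportional rules under varying service rates was observed in \cite{Andrews}.

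\begin{example}\label{ex:gpa}
One node has two incoming cells, served in separate phases, and $R=0$. GPA gives $z_i=c_ix_i/(\xi+x_1+x_2)$ with $\xi>0$. In mode~1, $\lambda=(4/5,0)$ and $c=(1,1/100)$. In mode~2 the cells are swapped. Every sequence of modes is $(10^{-3},0)$-feasible, since $0.801+0.1<1$.

Suppose that $x_2\ge M$, and apply mode~1 for a time $30M$. Then $x_2\ge M/2$ throughout, so that $\dot x_1\ge4/5-3/4=1/20$ whenever $x_1\le3M/2$. Hence $x_1\ge3M/2$ at the end. Alternating the modes, with $M$ multiplied by $3/2$ each time, makes the volumes unbounded.
\end{example}

The second limitation concerns all local policies.

\begin{proposition}\label{prop:routing}
For every $\sigma>0$ there are two networks with three cells, constant inflows and capacities, and
$\Var_{[t_1,t_2]}R\le1+(t_2-t_1)/\sigma$,
which are both $(1/100,\sigma)$-feasible on $[0,\infty)$ and such that every local policy, started from $x(0)=0$ with $d=0$, fails to stabilize at least one of them.
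\end{proposition}
\begin{IEEEproof}
Cell~1 enters a first node, with $\lambda_1=1/4$ and $c_1=1$. Cells~2 and~3 lead from there to a second node, where they are served in separate phases and leave the network. They have no exogenous inflow. All the outflow of cell~1 goes to cell~2 or to cell~3, in alternating periods of length $\sigma$. In one network $(c_2,c_3)=(1,1/10)$, and in the other $(c_2,c_3)=(1/10,1)$.

For feasibility, serve cell~1 at rate $0.52$ when it feeds the wide cell, and not at all otherwise. The second node then needs a fraction at most $0.53+0.1$ of its time.

Under a local policy, $z_1$ is the same function in both networks. If $x_1$ is bounded, one of the cells 2 and 3 receives at least $t/8-O(1)$ by time $t$, along a sequence $t\to\infty$. Its volume is unbounded in the network where its capacity is $1/10$.
\end{IEEEproof}

Thus the rate of variation of the routing must be restricted, in a way that depends on $\sigma$. The next section shows that the inflows and the capacities need no such restriction.

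\section{Hyperbolically discounted allocation controls and stability}\label{sec:hda}

Every node operates at a \emph{level} $D$ in the set
\[
\mc D=\{4,\ 4^{81},\ 4^{81^2},\ \dots\}\,.
\]
The level of node $k$ at time $t$ is the least $D\in\mc D$ such that $x_i(\tau)<\exp(D^{81})$ for all $i\in\mc E_k$ and $\tau\le t$. Levels never decrease, and a node whose level is below $D$ has all its volumes below $e^D$. With level $D$ we associate
\begin{equation}\label{eq:par}
\delta=\frac1D\,,\qquad T=\exp(D^{80})\,,\qquad h(\tau)=\frac{e^{-\tau/T}}{1+\tau}\quad(\tau\ge0)\,.
\end{equation}
No attempt has been made to optimize the exponents.

Suppose that node $k$ has been at level $D$ since time $t_k$. For each $i\in\mc E_k$ it keeps two moving averages, both set to zero at time $t_k$,
\begin{equation}\label{eq:avg}
T\dot{\bar y}_i=y_i-\bar y_i\,,\qquad T\dot{\bar z}_i=z_i-\bar z_i\,,
\end{equation}
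and from them it forms a \emph{weight} and a \emph{gate},
\begin{equation}\label{eq:gate}
v_i=\bar z_i+\delta^4\,,\qquad g_i=\min\Big\{1,\frac{\bar z_i}{\bar y_i+\delta^3}\Big\}\,.
\end{equation}
The \emph{discounted queue} $q_i$ and the \emph{planned service} $s_i$ are
\begin{align}
q_i(t)&=\int_{t_k}^th(t-\tau)\,\eta_i(\tau)\de\tau\,,\qquad \eta_i=g_iy_i-s_i\,,\label{eq:q}\\
s^{(k)}&=\argmin_{s\in(1-2\delta)\mc Z_k(t)}\ \sum_{i\in\mc E_k}\frac{(q_i-s_i)^2}{v_i}\,.\label{eq:s}
\end{align}
We set $\eta_i=0$ before $t_k$. Finally, the outflow is
\begin{equation}\label{eq:z}
z_i=\min\{x_i,\ s_i+\delta c_i/n_k\}\,.
\end{equation}
This defines the \emph{HDA policy}. It is local. Moreover $z^{(k)}\in(1-\delta)\mc Z_k(t)$, so a fraction $\delta$ of the time remains available for phase changes.

The parts of the policy have the following roles. With $h\equiv1$ and $g_i\equiv1$, \eqref{eq:q}--\eqref{eq:s} would be a regularized max-weight rule. Discounting makes a node react to recent traffic and gradually ignore an old backlog, which is drained only slowly, through the term $\delta c_i/n_k$. The gate ensures that the weights, although measured locally, satisfy an inequality involving the unknown routing. The levels are so far apart that all nodes with dangerously long queues have identical parameters, while the other nodes act on them as a small disturbance.

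\begin{lemma}\label{lem:wp}
Along every solution of \eqref{eq:dyn} under the HDA policy, $q\ge0$. If $\lambda$ and $c$ are bounded and $d=0$, then every initial state $x(0)\ge0$ gives a unique solution on $[0,\infty)$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{theo:main}
There is an absolute constant $p$ with the following property. Let Assumption~\ref{ass} hold, let $N\ge2$, $\sigma\ge3$, $0<\bar t\le\infty$, and put
\[
B=\exp\big((N\log\sigma)^p\big)\,.
\]
Suppose that, on $[0,\bar t)$,
\begin{enumerate}
\item[(i)] $n$, $1/\eps$, and the absolute values of all entries of $\lambda$, $c$, $G$, and $\dot d$ are at most $N$;
\item[(ii)] the data are $(\eps,\sigma)$-feasible, and all entries of $x(0)$ and $d$ are at most $\sigma$ in absolute value;
\item[(iii)] $\Var_{[t_1,t_2]}R\le\sigma+(t_2-t_1)/B$ for all $t_1\le t_2$.
\end{enumerate}
Then every solution of \eqref{eq:dyn} under the HDA policy satisfies
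\[
x(t)\le B\1\,,\qquad 0\le t<\bar t\,.
\]
\end{theorem}

The policy depends on none of $N$, $\sigma$, $\eps$, $\bar t$. Condition (iii) holds for constant routing, and also for routing that jumps arbitrarily at times at least $B$ apart.

The proof rests on the next estimate, which concerns only the kernel. Rule \eqref{eq:s} will give an inequality containing $q^\top H\eta$, where $H$ describes the network and is accretive but not symmetric. For ordinary queues we have $\eta=\dot q$, and the antisymmetric part of $H$ can feed growing oscillations. For the kernel $h$, its time average is bounded independently of $T$.

\begin{lemma}\label{lem:core}
Let $K\ge2$, $\log T\ge10^5K^8$, and $h(\tau)=e^{-\tau/T}/(1+\tau)$. Let $\eta$ be a measurable vector function on $(-\infty,t]$ with $|\eta|\le K$, and let $q=h*\eta$. Suppose that, on $[t-T,t]$,
\begin{equation}\label{eq:diss}
q^\top H\eta+\frac{|q|}K\le K+q^\top\beta\,,
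\end{equation}
where
\begin{enumerate}
\item[(a)] $H$ is a Lipschitz function with accretive values, $\|H\|\le K$, and $\|\dot H\|\le K/T$;
\item[(b)] $\beta$ is measurable, $|\beta|\le K$, and the integral of $\beta$ over any subinterval has norm at most $e^K$.
\end{enumerate}
Then
\[
\Big|\int_{t-\sqrt T}^t\eta\de\tau\Big|\le\frac{\sqrt T}{K^4}\,.
\]
\end{lemma}

To apply this estimate, fix $D\in\mc D$, with $\delta$ and $T$ as in \eqref{eq:par}. An interval $[t_0,t_0+T^2]\subset[0,\bar t)$ is a \emph{regular block} if the variation of $R$ on it is at most $T^{-2}$, and each node either stays at level $D$ or stays below level $D$ throughout. Let $\mc J$ be the set of cells entering nodes of the first kind, and let $\mc I=\mc E\setminus\mc J$.

In the next two lemmas we assume (i) and (ii), and
\begin{equation}\label{eq:large}
D\ge N^{p_0}\,,\qquad e^D\ge\sigma\,,
\end{equation}
where $p_0\ge3$ is a sufficiently large absolute constant. The letter $C$ denotes positive numbers bounded by a fixed power of $N$. Only finitely many occur. Since $N\ge2$, we can choose $p_0$ so that $D$ exceeds all of them, and every absolute constant that we need.

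\begin{lemma}\label{lem:excess}
On a regular block, for all $j\in\mc J$ and $t\ge t_0+(D+1)T$,
\[
\Big|\int_{t-\sqrt T}^t\eta_j\de\tau\Big|\le\delta^3\sqrt T\,.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
If $j\in\mc J$ and $x_j\ge N$ throughout a regular block, then
\[
x_j(t_0+T^2)\le x_j(t_0)-\delta^2T^2\,.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Let $D$ be the least element of $\mc D$ with $D\ge(N\log\sigma)^{p_0}$. Then \eqref{eq:large} holds, $D>4$, and $D\le(N\log\sigma)^{81p_0}$. Take $p=81^2p_0$, so that
\[
M:=\exp(D^{81})=T^D\le B\,.
\]
We show that no volume reaches $M$.

Otherwise, let $t_*<\bar t$ be the first time at which this happens, and let $x_j(t_*)=M$. Before $t_*$ all levels are at most $D$. We have $|\dot x_j|\le C$ and $x_j(0)\le e^D$. Hence $t_*\ge2T^5$, and $x_j\ge M-2CT^5\ge e^D$ on $[t_*-2T^5,t_*]$. In particular, the node that $j$ enters is at level $D$ on $[t_*-2T^5,t_*)$.

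Consider the $\lceil T^3\rceil$ consecutive intervals of length $T^2$ that end at $t_*$. By (iii), the number of them on which $R$ varies by more than $T^{-2}$ is at most
\[
T^2(\sigma+2T^5/B)\le T^2(e^D+2)\,.
\]
Each node reaches level $D$ at most once, which affects at most $2n$ intervals in total. We also discard the last interval. All the others are regular blocks, so at most $Ce^DT^2$ intervals are exceptional.

On each exceptional interval $x_j$ grows by at most $CT^2$. On each of the others it falls by at least $\delta^2T^2$, by Lemma~\ref{lem:drift}. The total change is at most
\[
-\delta^2T^5+Ce^DT^4<0\,.
\]
Thus $x_j>M$ at a time before $t_*$, a contradiction.
\end{IEEEproof}

For fixed routing the theorem takes a simple form.

\begin{corollary}
Let Assumption~\ref{ass} hold, let $R$ be constant and out-connected, and let $\lambda$ and $c$ be bounded. Suppose that, for some $0<\eps\le1$, some control gives a stable solution with $d=0$ and inflow $\lambda+\eps\1$. Then every solution with inflow $\lambda$ under the HDA policy is stable, for every initial state and all fixed travel times. If the volumes under that control are only bounded by a power of $\log t$, those under the HDA policy are at most $t^{o(1)}$.
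\end{corollary}
\begin{IEEEproof}
Fixed travel times give bounded $d$ and $\dot d$. For the first claim, apply Theorem~\ref{theo:main} with $\bar t=\infty$ and with $N$, $\sigma$ large. For the second, take $\bar t$ finite and $\sigma$ a power of $\log\bar t$, so that $\log B=O((\log\log\bar t)^p)$.
\end{IEEEproof}

\begin{remark}
The proof uses nothing about the nodes below level $D$, except that their volumes are below $e^D$. A node may therefore run any other policy, such as GPA, as long as its level is below a prescribed $D_0$. Theorem~\ref{theo:main} then remains valid for $N\ge D_0$. In this way HDA can serve as a safeguard around an existing controller.
\end{remark}

\section{Conclusion}

For flow networks whose phases are closed under subsets and whose routing is fixed or slowly varying, communication between nodes is not needed for maximal stability, even when inflows and capacities vary arbitrarily. One deterministic local policy keeps the queues bounded whenever a clairvoyant centralized control can do so with a margin. Under rapidly varying routing, no local policy has this property.

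Our bound is enormous, and we do not know whether a local policy can achieve one that is polynomial in $N$ and $\sigma$. The admissible rate of variation of the routing is known only to lie between $1/B$ and the order $1/\sigma$ excluded by Proposition~\ref{prop:routing}. Finite storage, and phases that force several cells to be served together, are not covered.

\appendix[Proofs of Lemmas]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:wp}]
Replacing $s_i$ by $\min\{s_i,[q_i]_+\}$ preserves feasibility in \eqref{eq:s} and does not increase the objective. The minimizer is unique, so $s_i\le[q_i]_+$ and hence $\eta_i\ge-[q_i]_+$.

Take $t_k=0$, and put $h_0(\tau)=1/(1+\tau)$, $\tilde q=e^{t/T}q_i$, and $\tilde\eta=e^{t/T}\eta_i$. Then $\tilde q=h_0*\tilde\eta$ and $\tilde\eta\ge-[\tilde q]_+$. We use a continuous form of an argument of Kaluza \cite{Kaluza}. Let $f$ be the continuous solution of
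\[
f(\tau)=h_0(\tau)^3+\int_0^\tau h_0(\ell)\big(h_0(\ell)-h_0(\tau)\big)f(\tau-\ell)\de\ell\,.
\]
The forcing term and the kernel are nonnegative, so Picard iteration gives $f\ge0$. Since $h_0'=-h_0^2$, both $h_0*f$ and $h_0-h_0^2$ solve $\phi'=h_0^3-h_0\phi$ with $\phi(0)=0$. Therefore $h_0'=h_0*f-h_0$, and
\[
\dot{\tilde q}=\tilde\eta+h_0'*\tilde\eta=\tilde\eta-\tilde q+f*\tilde q\,.
\]
Where $\tilde q<0$, this gives $\dot{\tilde q}\ge-f*[\tilde q]_-$. So $[\tilde q(t)]_-\le\int_0^tf*[\tilde q]_-\de\tau$, and Gronwall's inequality yields $[\tilde q]_-=0$.

For the second claim, let $W=\diag(1/v_i)_{i\in\mc E_k}$. The minimizer in \eqref{eq:s} is characterized by
\begin{equation}\label{eq:vi}
(q-s)^\top W(w-s)\le0\,,\qquad w\in(1-2\delta)\mc Z_k(t)\,,
\end{equation}
where we omit the superscript $(k)$. Adding these inequalities for two pairs $(q,W)$ and $(q',W')$ bounds $(s-s')^\top W(s-s')$ by
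\[
(s-s')^\top\big((W'-W)(s'-q')+W(q-q')\big)\,.
\]
Thus $s$ is locally Lipschitz in $(q,v)$, uniformly in $t$. It is continuous in $c(t)$, hence measurable in $t$. While the levels are fixed, $(x,\bar y,\bar z,q)$ therefore solves a Volterra integral equation with bounded kernels and a locally Lipschitz nonlinearity, and this equation has a unique local solution. The variables $x,\bar y,\bar z$ stay nonnegative because $z\le x$ and $y,z\ge0$. All flows are bounded, so there is no blow-up, and only finitely many level changes occur in finite time.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
Put $A=75K^4$, $L_0=\sqrt T$, and $L_1=T/(2K^3)\ge L_0$. For $L\in[L_0,L_1]$ define
\begin{gather*}
E(L)=\int_0^L\eta(t-\ell)\de\ell\,,\qquad \theta(L)=\int_0^Lh(\ell)\de\ell\,,\\
F(L)=\int_L^\infty h(\ell)\eta(t-\ell)\de\ell+h(L)E(L)\,,\\
m(L)=F(L)+\theta(L)E(L)/L\,.
\end{gather*}
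By the assumption on $T$,
\begin{equation}\label{eq:thetaL}
\theta(L)\ge\frac{\log T}{2e}\ge A^2\,,\qquad L\ge Ae^K\,.
\end{equation}
Here $F(L)$ is essentially the contribution to $q(t)$ of the past beyond $L$, and $m(L)$ is close to the mean of $q$ on $[t-L,t]$. We first bound $m$ in terms of $F$, and then control $F$ as a function of $L$.

\emph{Step 1: decomposition.} Fix $L$, let $\mc T=[t-L,t]$, and let $\eta^0$ equal $\eta$ on $\mc T$ and zero elsewhere. On $\mc T$ write
\[
q=F+q^0+r\,,\qquad q^0=h*\eta^0\,.
\]
For $0\le a\le L$,
\[
r(t-a)=\int_L^\infty\!\big(h(\ell-a)-h(\ell)\big)\eta(t-\ell)\de\ell-h(L)E\,.
\]
As $h$ decreases, $|r(t-a)|\le K\int_{L-a}^Lh\de\ell+K$. Now
\[
\int_0^L\!\int_a^Lh(\ell)\de\ell\de a=\int_0^L\ell h(\ell)\de\ell\le L\,,
\]
so $\int_{\mc T}|r|\le2KL$. The same inequality, applied to
\[
\int_{\mc T}q^0=\theta E-\int_0^L\eta(t-a)\int_a^Lh(\ell)\de\ell\de a\,,
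\]
gives $|\int_{\mc T}q^0-\theta E|\le KL$. Hence
\begin{equation}\label{eq:m1}
L|m|\le\int_{\mc T}|q|+3KL\,.
\end{equation}

\emph{Step 2: one window.} Let $H_0=H(t)$. On $\mc T$ we have $\|H-H_0\|\le1/(2K^2)$, so \eqref{eq:diss} implies
\begin{equation}\label{eq:frozen}
\frac1{2K}\int_{\mc T}|q|\le KL+\int_{\mc T}q^\top(\beta-H_0\eta)\,.
\end{equation}
In the last integral, $F$ contributes at most $e^K|F|+K|F||E|$, and $r$ contributes at most $2KL(K+K^2)$. Next,
\[
\int_{\mc T}(q^0)^\top\beta=\int_{\mc T}\eta(a)^\top\int_a^th(\tau-a)\beta(\tau)\de\tau\de a\,.
\]
In the inner integral, the range $\tau-a\le e^K$ contributes at most $K\log(1+e^K)$. By (b) and integration by parts, the remaining range contributes at most $h(e^K)e^K\le1$. The sum is at most $2K^2$, so $\int_{\mc T}(q^0)^\top\beta\le2K^3L$.

The remaining term is handled by the Fourier proof of Hilbert's inequality. Since $h(\tau)=\int_0^\infty e^{-\mu}e^{-(\mu+1/T)\tau}\de\mu$, the transform of $h$ is
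\[
\hat h(\omega)=\int_0^\infty\frac{e^{-\mu}}{\mu+1/T+\mathrm i\omega}\de\mu\,.
\]
Consequently
\[
\operatorname{Re}\hat h\ge0\,,\qquad|\operatorname{Im}\hat h|\le\int_0^\infty\frac{|\omega|}{\mu^2+\omega^2}\de\mu\le\frac\pi2\,.
\]
Let $\zeta(\omega)$ be the Hermitian product of $\hat\eta^0(\omega)$ with $H_0\hat\eta^0(\omega)$. Accretivity gives $\operatorname{Re}\zeta\ge0$, and $|\zeta|\le K|\hat\eta^0|^2$. By Plancherel's theorem,
\begin{align*}
\int_{\mc T}(q^0)^\top H_0\eta
&=\frac1{2\pi}\int_{\R}\big(\operatorname{Re}\hat h\operatorname{Re}\zeta+\operatorname{Im}\hat h\operatorname{Im}\zeta\big)\de\omega\\
&\ge-\frac\pi2K\int_{\mc T}|\eta|^2\ge-\frac\pi2K^3L\,.
\end{align*}
The right side of \eqref{eq:frozen} is therefore at most $7K^3L+e^K|F|+K|F||E|$. Together with \eqref{eq:m1}, this gives
\begin{equation}\label{eq:m2}
|m|\le\frac A5\Big(1+\frac{e^K|F|}L+\frac{|F||E|}L\Big)\,.
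\end{equation}
Suppose that $|F|\le A$. By \eqref{eq:thetaL}, $e^K|F|\le L$ and
\begin{equation}\label{eq:EL}
\frac{|E|}L=\frac{|m-F|}\theta\le\frac{|m|+A}{A^2}\,.
\end{equation}
Then \eqref{eq:m2} gives $|m|\le3A/5+|m|/5$. We have shown that
\begin{equation}\label{eq:m3}
|F(L)|\le A\quad\Longrightarrow\quad|m(L)|\le3A/4\,.
\end{equation}

\emph{Step 3: all windows.} At the largest scale,
\[
|F(L_1)|\le K\int_{L_1}^\infty h\de\ell+K\le K\big(2+\log(2K^3)\big)<A\,.
\]
The function $F$ is continuously differentiable, with $F'=h'E$. Since $h'<0$,
\[
\frac{\mathrm d|F|^2}{\mathrm dL}=\frac{2L|h'(L)|}{\theta(L)}\big(|F|^2-F^\top m\big)\,.
\]
By \eqref{eq:m3}, this derivative is positive wherever $|F|=A$. That is impossible at the largest $L\in[L_0,L_1]$ with $|F(L)|=A$, so no such $L$ exists. Thus $|F(L_0)|<A$, and \eqref{eq:EL}--\eqref{eq:m3} give $|E(L_0)|/L_0\le2/A\le K^{-4}$.
\end{IEEEproof}

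\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:excess}]
\emph{Step 1: constant routing.} On the block, add $\int_{t_0}^t(R-R(t_0))^\top z\de\tau$ to $d$, and subtract $\int_{t_0}^t(R-R(t_0))^\top z^*\de\tau$ from $x^*$. Both integrals are bounded by $C$. The differential equations in \eqref{eq:dyn} and \eqref{eq:bench} then hold with the constant matrix $R(t_0)$, which we call $R$ from now on. Moreover,
\begin{equation}\label{eq:bursts}
\begin{gathered}
|d|,\ |x^*|,\ |x_{\mc I}|\le Ce^D\,,\qquad |\dot d|,\ |\dot x^*|,\ |\dot x|\le C\,,\\
z^*=G(\lambda+\eps\1-\dot x^*)\,.
\end{gathered}
\end{equation}

\emph{Step 2: the weights are valid.} For $i\in\mc I$, and only for this proof, define $\bar y_i$ and $\bar z_i$ by \eqref{eq:avg} with the present $T$ and with zero values at $t_0$, and put
\[
v_i=\bar z_i+\delta^4(G\1)_i\,,\qquad g_i=1\,.
\]
All moving averages lie in $[0,C]$. The vector $\Delta=\bar y-R^\top\bar z$ satisfies $T\dot\Delta=\lambda+\dot d-\Delta$. For $i\in\mc I$, the difference $\bar y_i-\bar z_i$ satisfies the same equation with input $\dot x_i$. Solve these equations and integrate by parts, using $\lambda\ge0$ and \eqref{eq:bursts}. The errors are at most $Ce^{-(t-t_0)/T}+Ce^D/T$, so for $t\ge t_0+DT$,
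\[
R^\top\bar z\le\bar y+\tfrac12\delta^4\1\,,\qquad \bar y_i\le\bar z_i+\tfrac12\delta^4\quad(i\in\mc I)\,.
\]
Since $v\le\bar z+\delta^4G\1$ and $R^\top G\1=G\1-\1$, it follows that
\[
R^\top v\le\bar y+\delta^4G\1-\tfrac12\delta^4\1\,.
\]
For $i\in\mc I$ this gives $(R^\top v)_i\le v_i$. For $j\in\mc J$ it gives $(R^\top v)_j\le\bar y_j+\delta^3$, and so $g_j(R^\top v)_j\le\bar z_j\le v_j$ by \eqref{eq:gate}. With $\Gamma=\diag(g)$ and $Q=\Gamma R^\top$, we have thus obtained
\[
Qv\le v\,,\qquad \1^\top Q\le\1^\top\,.
\]
By the Cauchy--Schwarz inequality, for every vector $w$,
\[
\sum_j\frac{(Qw)_j^2}{v_j}\le\sum_j\frac{(Qv)_j}{v_j}\sum_iQ_{ji}\frac{w_i^2}{v_i}\le\sum_i\frac{w_i^2}{v_i}\,.
\]
So, with $W=\diag(1/v_i)$, we have $w^\top W(I-Q)w\ge0$ for all $w$. Let $G_\Gamma=(I-Q)^{-1}$, and note that $0\le G_\Gamma\le G$ entrywise. Substituting $w=G_\Gamma w'$ shows that $WG_\Gamma$ is accretive. Hence so is its principal submatrix
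\[
H=(WG_\Gamma)_{\mc J\mc J}\,.
\]

\emph{Step 3: inequality \eqref{eq:diss}.} Extend $\eta_{\mc J}$ and $\dot x_{\mc I}$ by zeros to vectors on $\mc E$. Define $\hat z_j=s_j+\delta N$ for $j\in\mc J$ and $\hat z_i=z_i$ for $i\in\mc I$. Then $z\le\hat z$ by \eqref{eq:z}, and
\begin{align*}
\hat z&\le\Gamma y-\eta_{\mc J}-\dot x_{\mc I}+\delta N\1\\
&\le Q\hat z+\lambda+\delta N\1+\Gamma\dot d-\eta_{\mc J}-\dot x_{\mc I}\,.
\end{align*}
Multiplying by the nonnegative matrix $G_\Gamma$ gives
\[
\hat z\le G(\lambda+\delta N\1)-G_\Gamma\eta_{\mc J}+G_\Gamma(\Gamma\dot d-\dot x_{\mc I})\,.
\]
Put $b=G\dot x^*+G_\Gamma(\Gamma\dot d-\dot x_{\mc I})$. Using \eqref{eq:bursts}, $G\1\ge\1$, and $3\delta N\le\eps/2$, we find for $j\in\mc J$ that
\begin{align}
(1-2\delta)z_j^*-s_j&\ge z_j^*-2\delta N-\hat z_j\nonumber\\
&\ge\eps/2+(G_\Gamma\eta_{\mc J})_j-b_j\,.\label{eq:slack}
\end{align}
On the other hand, \eqref{eq:vi} with $w=(1-2\delta)z^{*(k)}$, summed over the nodes at level $D$, gives
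\[
\sum_{j\in\mc J}\frac{q_j}{v_j}\big((1-2\delta)z_j^*-s_j\big)\le\sum_{j\in\mc J}\frac{s_jz_j^*}{v_j}\le N^3D^4\,.
\]
By Lemma~\ref{lem:wp} we have $q_j\ge0$, so we may insert \eqref{eq:slack}. As $v_j\le C$, the result is
\[
q_{\mc J}^\top H\eta_{\mc J}+|q_{\mc J}|/C\le N^3D^4+q_{\mc J}^\top\beta\,,\qquad\beta=(Wb)_{\mc J}\,.
\]

\emph{Step 4: the hypotheses of Lemma~\ref{lem:core}.} Take $K=D^9$. Then $\log T\ge10^5K^8$ and $|\eta_{\mc J}|\le C\le K$. By \eqref{eq:avg}--\eqref{eq:gate},
\begin{equation}\label{eq:slow}
\frac1{v_j}\le D^4\,,\quad\Big|\frac{\mathrm d}{\mathrm dt}\frac1{v_j}\Big|\le\frac{CD^8}T\,,\quad|\dot g_j|\le\frac{CD^3}T
\end{equation}
for $j\in\mc J$. For the last bound, note that $\dot g_j=0$ almost everywhere on $\{g_j=1\}$. Since $\dot G_\Gamma=G_\Gamma\dot\Gamma R^\top G_\Gamma$, we get $\|H\|\le CD^4$ and $\|\dot H\|\le CD^8/T$, which proves (a).

The vector $\beta$ is a sum of three terms $\Xi\dot\psi$, where $\psi$ is $x^*$, $d$, or $x_{\mc I}$, and $\|\Xi\|\le CD^4$, $\|\dot\Xi\|\le CD^8/T$. Hence $|\beta|\le K$. By \eqref{eq:bursts} and integration by parts, the integral of $\beta$ over an interval of length at most $T$ has norm at most $CD^8e^D\le e^K$. This proves (b). Lemma~\ref{lem:core} now applies at every $t\ge t_0+(D+1)T$ in the block, and $K^{-4}\le\delta^3$.
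\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:drift}]
Let $j\in\mc E_k$ and $L=\sqrt T$. Call $[t-L,t]$ a \emph{window} if $t_0+(D+1)T\le t\le t_0+T^2$. Since $x_j\ge N\ge c_j$, the minimum in \eqref{eq:z} is attained by its second term. Thus
\[
\chi:=z_j-g_jy_j=\delta c_j/n_k-\eta_j\,.
\]
By \eqref{eq:bursts}, on every window
\[
\int c_j\ge\int z_j^*\ge\eps L-Ce^D\ge\eps L/2\,.
\]
Together with Lemma~\ref{lem:excess}, this gives, on every window,
\begin{equation}\label{eq:surplus}
\int\chi\ge\frac{\delta L}{2N^2}-\delta^3L\ge4\delta^2L\,.
\end{equation}

We next show that the gate opens. Put $\phi=\bar y_j+\delta^3\in[\delta^3,C]$. Suppose first that $g_j<1$ throughout a window. There $g_j=\bar z_j/\phi$, and \eqref{eq:avg} gives
\[
T\phi\,\dot g_j=z_j-g_jy_j-g_j\delta^3\ge\chi-\delta^3\,.
\]
On the window, $1/\phi$ varies by at most $CD^6L/T=CD^6/L$, and $|\chi|\le C$. So \eqref{eq:surplus} yields
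\[
g_j(t)-g_j(t-L)\ge\frac1T\Big(\frac{3\delta^2L}C-CD^6\Big)\ge\frac{\delta^3L}T\,.
\]
If instead $g_j=1$ somewhere in the window, then $g_j(t)\ge1-CD^3/L\ge1-\delta^3$ by \eqref{eq:slow}.

Consequently, $g_j(t)<1-\delta^3$ implies $g_j(t-L)\le g_j(t)-\delta^3L/T$. If $t\ge t_0+2D^3T$, this implication can be iterated $\lceil D^3T/L\rceil$ times, which would make $g_j$ negative. Hence
\[
g_j\ge1-\delta^3\qquad\text{on }[t_0+2D^3T,\ t_0+T^2]\,.
\]

Finally, $\dot x_j=(1-g_j)y_j-\chi$. By \eqref{eq:surplus}, on each window inside the last interval $x_j$ changes by at most $C\delta^3L-4\delta^2L\le-3\delta^2L$. Such windows, placed end to end, cover the block except for a part of length at most $3D^3T$, on which $\dot x_j\le C$. The total change is at most
\[
-3\delta^2T^2+CD^3T\le-\delta^2T^2\,.
\]
\end{IEEEproof}

\end{document}
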